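\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\CLS}{C_{\mathrm{LSI}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Exponential Convergence\\ for Sampling with Adaptive Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Engquist, Ren and Yang that Langevin dynamics with a state-dependent diffusion coefficient on a torus converges exponentially to its Gibbs distribution, in both the $\chi^2$ and the Kullback--Leibler (KL) divergence. One chain of three inequalities covers both divergences. The comparison between the Gibbs and Lebesgue measures, which goes back to Holley and Stroock, is made by applying Jensen's inequality once to a step of rejection sampling. The proof improves both rates of the original theorem by the factor $e^{(F_{\max}-F_{\min})/\eps}$, where $F$ is the potential and $\eps$ the temperature, and removes the additive term from the KL bound.
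\end{abstract}

\section{Introduction}

Langevin samplers move slowly between the modes of a multimodal target. One remedy is to inject more noise where the target density is small and to adjust the drift so that the target stays invariant. Diffusions of this kind appear in the work of Roberts and Stramer~\cite{RS}, and Leli\`evre et al.~\cite{LPRSS} optimize their spectral gap over the diffusion coefficient.

Engquist, Ren and Yang~\cite{ERY} study these dynamics as weighted Wasserstein gradient flows. The target is the Gibbs distribution on a flat torus,
\[
\pi_G(x)=Z_G^{-1}e^{-F(x)/\eps},\qquad Z_G=\int_{\T}e^{-F(x)/\eps}\,dx,
\]
and for a positive function $f$ the law of the sampler evolves by
\begin{equation}\label{eq:flow}
\partial_t\rho=\nabla\cdot\big(f\rho\,(\nabla F+\eps\nabla\log\rho)\big).
\end{equation}
Overdamped Langevin dynamics is the case $f\equiv1$, while $f\propto1/\pi_G$ gives a derivative-free dynamics with no drift. Let $D_{\min}$ and $D_{\max}$ be the extreme values of $e^{F/\eps}$, and let $\CPI$ and $\CLS$ be the Poincar\'e and log-Sobolev constants of the Lebesgue measure on $\T$. The main theorem of~\cite[Section~3.1]{ERY} states that $\pi_G$ is the only steady state and that strong solutions satisfy
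\begin{align}
\chi^2(\rho_t\|\pi_G)&\le e^{-2\lambda_1t}\,\chi^2(\rho_0\|\pi_G),\label{eq:old-chi}\\
\KL(\rho_t\|\pi_G)&\le e^{-2\lambda_2t}\big(2\lambda_2t\log(D_{\max}Z_G)+\KL(\rho_0\|\pi_G)\big),\label{eq:old-kl}
\end{align}
where
\[
\lambda_1=\frac{\lambda_\eps}{\CPI},\qquad \lambda_2=\frac{\lambda_\eps}{\CLS},\qquad
\lambda_\eps=\frac{\eps D_{\min}^2}{D_{\max}}\min_{\T}\big(fe^{-F/\eps}\big).
\]
The two bounds are treated separately there, the first through a Poincar\'e inequality for Muckenhoupt weights~\cite{PR}.

A shorter route can be assembled from the literature. One transfers the two functional inequalities from the Lebesgue measure to $\pi_G$ by the perturbation lemma of Holley and Stroock~\cite{HS}, or by its version for general convex entropies~\cite{AMTU,Chafai,DL}. One then applies the entropy method, as Engquist, Ren and Yang do in later work under an assumed log-Sobolev inequality for the target~\cite[Lemma~3.2]{ERY2}. This is the simplest earlier argument we know. The closest written proof to ours is that of the perturbation lemma by Dolbeault and Li~\cite[Lemma~2.3]{DL}.

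The contribution of this note is a proof that replaces the perturbation lemma by one application of Jensen's inequality; see Theorem~\ref{thm:main}. Its only other ingredients are an integration by parts and the definitions of $\CPI$ and $\CLS$. The comparison of entropies that Jensen's inequality delivers is that of Holley and Stroock, and our derivation is a concrete form of the concavity of entropy in its reference measure, noted by Chafa\"i~\cite[Remark~5]{Chafai}. We claim neither principle as new.

Section~\ref{sec:heat} fixes the notation and rewrites~\eqref{eq:flow} as a heat equation. Section~\ref{sec:conv} gives the proof, applies it to the two main examples, and compares it with the earlier arguments. Section~\ref{sec:end} concludes, and the appendix discusses the normalization of the constants.

\section{Adaptive Diffusion as a Weighted Heat Equation}\label{sec:heat}

Let $\T$ be a product of $d$ circles, let $F$ be Lipschitz, and let $f$ be continuous and positive. By a \emph{solution} we mean a curve of probability densities $\rho\in C([0,\infty);L^2(\T))$ that satisfies~\eqref{eq:flow} in distributions, with $\partial_t\rho$ and $\nabla\rho$ locally square integrable on $\T\times(0,\infty)$. Here $\rho\nabla\log\rho$ means $\nabla\rho$. This class contains the classical and the strong $L^2$ solutions.

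Write $\av{v}=|\T|^{-1}\int_{\T}v\,dx$ for the uniform average, and set
\[
u=\frac{\rho}{\pi_G},\qquad w=\frac{\pi_G}{\max\pi_G}=e^{-(F-F_{\min})/\eps}\in(0,1].
\]
Since $\rho\nabla F+\eps\nabla\rho=\eps\pi_G\nabla u$, equation~\eqref{eq:flow} and the condition $\int\rho\,dx=1$ become
\begin{equation}\label{eq:heat}
w\,\partial_tu=\nabla\cdot(\eps fw\,\nabla u),\qquad \av{wu}=\av{w}.
\end{equation}

Both divergences have the form $\int\Phi(u)\,\pi_G\,dx=\av{w\Phi(u)}/\av{w}$, with $\Phi$ convex and $\Phi(1)=0$:
\begin{itemize}
\item for $\chi^2$, take $\Phi(s)=(s-1)^2$ and put $C_\Phi=\CPI$;
\item for $\KL$, take $\Phi(s)=s\log s$ and put $C_\Phi=\CLS$.
\end{itemize}
In this notation the inequalities that define $\CPI$ and $\CLS$ both read
\begin{equation}\label{eq:flat}
\av{\Phi(v)}-\Phi(\av{v})\le\frac{C_\Phi}{2}\,\av{\Phi''(v)|\nabla v|^2},
\qquad v\in H^1(\T),\quad \inf v>0.
\end{equation}

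\section{Exponential Convergence}\label{sec:conv}

\subsection{Convergence for a general weight}

The rate is set by the smallest value of the conductivity $\eps fw$ in~\eqref{eq:heat}.

\begin{theorem}\label{thm:main}
Let $\Lambda=\eps\min_{\T}(fw)=(D_{\max}/D_{\min})\,\lambda_\eps$. Every solution of~\eqref{eq:flow} satisfies, for all $t\ge0$,
\begin{align}
\chi^2(\rho_t\|\pi_G)&\le e^{-2\Lambda t/\CPI}\,\chi^2(\rho_0\|\pi_G),\label{eq:chi}\\
\KL(\rho_t\|\pi_G)&\le e^{-2\Lambda t/\CLS}\,\KL(\rho_0\|\pi_G).\label{eq:kl}
\end{align}
In particular, $\pi_G$ is the unique steady state.
\end{theorem}

\begin{proof}
Let $S(t)=\av{w\Phi(u_t)}$, and suppose first that $u$ is bounded below by a positive constant. Fix $t$ and draw $X$ uniformly from $\T$. Given $X$, let $Y=1$ with probability $w(X)$, and let $Y=u(X)$ otherwise. Since $\av{wu}=\av{w}$ and $\Phi(1)=0$,
\[
\mathbb{E}\,Y=\av{w+(1-w)u}=\av{u},\qquad
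\mathbb{E}\,\Phi(Y)=\av{(1-w)\Phi(u)}=\av{\Phi(u)}-S.
\]
Jensen's inequality $\Phi(\mathbb{E}\,Y)\le\mathbb{E}\,\Phi(Y)$, then~\eqref{eq:flat}, and then $\Lambda\le\eps fw$ give
\begin{equation}\label{eq:chain}
\begin{aligned}
S\le\av{\Phi(u)}-\Phi(\av{u})
&\le\frac{C_\Phi}{2}\av{\Phi''(u)|\nabla u|^2}\\
&\le\frac{C_\Phi}{2\Lambda}\av{\eps fw\,\Phi''(u)|\nabla u|^2}
=-\frac{C_\Phi}{2\Lambda}\,S'
\end{aligned}
\end{equation}
for almost every $t$. The final equality is~\eqref{eq:heat} multiplied by $\Phi'(u)$ and integrated by parts. This is allowed because $\Phi'$ is Lipschitz on $[\inf u,\infty)$, which also makes $S$ continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. Hence $S(t)\le e^{-2\Lambda t/C_\Phi}S(0)$, which is~\eqref{eq:chi} or~\eqref{eq:kl} according to the choice of $\Phi$.

For general $u\ge0$, apply this bound to $u^\delta=(1-\delta)u+\delta$, which also satisfies~\eqref{eq:heat}, and let $\delta\downarrow0$. Dominated convergence applies since $|\Phi(u^\delta)|\le2+u^2$. Finally, $u\equiv1$ solves~\eqref{eq:heat}, and~\eqref{eq:chi} forces $\chi^2(\rho\|\pi_G)=0$ for any steady state $\rho$.
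\end{proof}

Since $\Lambda\ge\lambda_\eps$, the bound~\eqref{eq:chi} implies~\eqref{eq:old-chi}, and~\eqref{eq:kl} implies~\eqref{eq:old-kl} whenever $D_{\max}Z_G\ge1$. This condition holds on every torus of volume at least one, because $D_{\max}Z_G\ge|\T|$. It is implicit in~\cite{ERY} and cannot be dropped: if it fails, the right side of~\eqref{eq:old-kl} is negative for large $t$. The bound~\eqref{eq:kl} holds for every volume.

\subsection{Convergence of the Langevin and derivative-free dynamics}

In rejection sampling~\cite{vN}, a uniform proposal $X$ is accepted with probability $w(X)$, and accepted proposals have law $\pi_G$. The variable $Y$ above replaces $u(X)$, on acceptance, by its conditional mean $1$. The acceptance probability $\av{w}$ also determines the best rate that Theorem~\ref{thm:main} can give under the normalization of time used in~\cite{ERY}.

\begin{corollary}\label{cor}
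Suppose that $\av{1/f}=1$.
\begin{enumerate}
\item[(i)] For the Langevin dynamics $f\equiv1$, we have $\Lambda=\eps\,e^{-(F_{\max}-F_{\min})/\eps}$.
\item[(ii)] In general $\Lambda\le\eps\av{w}$, with equality exactly for the derivative-free choice $f=\av{w}/w$.
\item[(iii)] For that choice and $F\in C^2(\T)$, there is $c=c(F,\T)>0$ such that $\Lambda\ge c\,\eps^{1+d/2}$ for all small $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the definition of $\Lambda$. For (ii), average the inequality $\Lambda/f\le\eps w$; equality holds exactly when $fw$ is constant. For (iii), choose $K>0$ with $\nabla^2F\preceq K\,\mathrm{Id}$. By Taylor's formula, $w\ge e^{-1/2}$ on the ball of radius $\sqrt{\eps/K}$ about a minimizer of $F$. Thus $\av{w}\ge c\,\eps^{d/2}$ once this ball embeds in $\T$.
\end{proof}

\subsection{Comparison with earlier proofs}

\begin{enumerate}
\item \emph{The original proof.} The chain~\eqref{eq:chain} replaces both arguments of~\cite{ERY} and needs no weighted Poincar\'e inequality. It also avoids a gap. The KL argument there reaches an inequality $y'\le-2\lambda_2y+2\lambda_2b(t)$ with $b(t)\le B:=\log(D_{\max}Z_G)$, and then uses the integral form of Gr\"onwall's lemma with a negative kernel. Integrating with the bound $b\le B$ gives only
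\[
y(t)\le e^{-2\lambda_2t}y(0)+(1-e^{-2\lambda_2t})B,
\]
whose right side tends to $B$. No such source term arises in~\eqref{eq:chain}.

\item \emph{The Holley--Stroock route.} The obstacle in comparing entropies is that $u$ has different means under the two measures. The usual proof resolves it with a variational formula for the entropy. In the direct version of~\cite[Lemma~2.3]{DL}, one subtracts the tangent to $\Phi$ at the first mean, uses convexity to get a nonnegative remainder, changes the measure, and uses convexity again to pass to the second mean. Here $Y$ has the mean $\av{u}$ by construction, so these steps reduce to one use of convexity. That is the whole saving over this route; the rest of~\eqref{eq:chain} is the standard entropy method~\cite{AMTU}.

\item \emph{The rates.} Quoting the perturbation lemma and then bounding $f$ from below gives the middle quantity in
\[
\lambda_\eps=\eps\,(\min w)\min(fw)\ \le\ \eps\,(\min w)(\min f)\ \le\ \eps\min(fw)=\Lambda.
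\]
Our further gain comes from keeping the product $fw$ together, and the tangent argument would yield it too if run in that way. The role of this product is emphasized in~\cite{LPRSS}; see~\cite{CCG} for perturbations of weighted inequalities. For the derivative-free dynamics, Corollary~\ref{cor} removes the exponential factor from the rate $\eps^{1+d/2}e^{-(F_{\max}-F_{\min})/\eps}$ of~\cite[Section~3.3]{ERY}.
\end{enumerate}

\section{Concluding remarks}\label{sec:end}

The convergence of~\eqref{eq:flow} rests on two pointwise bounds. The bound $w\le1$ places the Gibbs entropy below the flat entropy, and the bound $\eps fw\ge\Lambda$ places the dissipation above a multiple of the flat dissipation. The remaining input~\eqref{eq:flat} involves neither $F$ nor $f$, and is the definition of the constants in the statement. All rates here are in continuous time. The derivative-free coefficient $\eps\av{w}/w$ can be exponentially large in $1/\eps$, so Corollary~\ref{cor} does not bound the cost of a discretization.

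\appendix
\section{The Constants of the Flat Torus}

This appendix is not used in the proof of Theorem~\ref{thm:main}. In~\cite{ERY} the log-Sobolev inequality is written for $\int v\,dx=1$ without a volume term, which agrees with~\eqref{eq:flat} when $|\T|=1$. We check that nothing is lost by using~\eqref{eq:flat} for other volumes.

On a circle of length $\ell$, the best constant in~\eqref{eq:flat} is $\ell^2/(4\pi^2)$ for both choices of $\Phi$. This is Wirtinger's inequality for $\Phi(s)=(s-1)^2$; for $\Phi(s)=s\log s$ see~\cite{Weissler,EY}. The best constant of a product is the largest of the constants of its factors~\cite{BGL}. Therefore
\[
\CPI=\CLS=\frac{\ell^2}{4\pi^2},
\]
where $\ell$ is now the longest side of $\T$, say in the direction $x_1$.

Take $F\equiv0$ and $f\equiv1$, so that $\lambda_\eps=\eps$. Then
\[
u=1+\tfrac12\,e^{-\eps t/\CLS}\cos(2\pi x_1/\ell)
\]
solves~\eqref{eq:heat}, and Taylor expansion gives $\KL(\rho_t\|\pi_G)\sim\frac1{16}e^{-2\eps t/\CLS}$ as $t\to\infty$. So~\eqref{eq:old-kl} fails if $\CLS$ is replaced by any smaller positive constant. No other convention for this constant can give a stronger true statement.

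\end{document}
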